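# Embeddings Are Necessary: An Exponential Dichotomy for Convex Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration guarantees that a convex surrogate loss solves a discrete prediction problem when it is minimized over all functions. We ask which surrogates can do so over a small linear or kernel model, when the Bayes optimal decision rule is simple and the label distributions are otherwise arbitrary. For every discrete target, under mild regularity conditions, the answer is exactly the *embeddings* of Finocchiaro, Frongillo, and Waggoner. An embedding learns any class of $N$ decision rules to accuracy $\epsilon$ with a model of size $O(N/\epsilon)$. For every other surrogate, some such class requires size $\exp(N^{\Omega(1)})$ at inverse polynomial accuracy, whatever the features, kernel, or regularizing norm. Without regularization, the gap is between $N$ and $2^{\Omega(N)}$ features at constant accuracy. The lower bounds cover softmax cross-entropy, and even some polyhedral surrogates with linear regret bounds. For logistic regression, an exponential gap persists when the regularization parameter is tuned with full knowledge of the distribution.

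## 1 Introduction

A learner facing a discrete task, such as classification or ranking, usually replaces the target loss by a convex surrogate, minimizes it over a model, and decodes the result with a link function. The standard test of a surrogate is calibration, which guarantees that this procedure works when the model contains all functions [2]. Many surrogates pass the test. It does not say how large a model each of them needs.

Finocchiaro, Frongillo, and Waggoner [8] single out the surrogates that *embed* the target. Such a surrogate assigns to each decision one point of $\mathbb R^d$, which is optimal whenever that decision is. Hinge loss is an embedding. Logistic loss is not, since its optimal prediction also tracks the noise level. They prove that every discrete target has a polyhedral embedding. They then ask for broad results confirming an intuition that they trace to Lapin et al. [12]: a surrogate aimed directly at the decision should have an advantage over one that fits the label distribution.

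General comparisons have so far relied on surrogate regret bounds. These are linear for polyhedral losses and of square-root order for smooth, locally strongly convex ones, but faster surrogate rates can offset the difference [9]. Smooth surrogates with linear bounds are now known as well [5, 15]. Regret bounds therefore do not distinguish embeddings from other surrogates.

We show that model size does. The learner is told that the Bayes optimal rule lies in a given class $\mathcal H$, and may design any linear or kernel model with an intercept and a norm penalty. The *size* of the model is essentially its number of features or its inverse regularization strength. In the statement below, "regular" excludes spare prediction dimensions and "tame" is a polynomial growth condition; see § 2.

**Theorem 1.** *Let $(L,\psi)$ be a regular, tame, calibrated convex surrogate for a discrete loss.*

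1. *If $L$ embeds the target, then every finite class $\mathcal H$ is learned to accuracy $\epsilon$ by a kernel model of size $O(|\mathcal H|/\epsilon)$.*
2. *Otherwise, for all large $N$, there is a class of $2N+1$ hypotheses such that every model learning it to accuracy $N^{-C}$ has size at least $\exp(cN^{1/4})$.*

Without regularization the conclusion is sharper, and tameness is unnecessary.

**Theorem 2.** *Let $(L,\psi)$ be a regular, calibrated convex surrogate that does not embed the target. There is a constant $\epsilon_0>0$ with the following property. For all large $N$, there is a class of at most $N$ hypotheses, on a set $\mathcal X$ of at least $2^{cN}$ points, for which the only unregularized model that learns to accuracy $\epsilon_0$ is the full space $\mathbb R^{\mathcal X}$. Any embedding learns the same class exactly with at most $N$ features.*

Both lower bounds come from one mechanism. If $L$ is not an embedding, its optimal prediction varies among distributions that call for the same decision. Fitting this variation can push predictions elsewhere across the decision boundary. We show in § 4 that a model which avoids such errors must be able to clip its own functions cheaply, and in § 5 that this forces it to be exponentially large. In § 6 we apply the results to specific surrogates, and strengthen them for logistic regression to allow tuning and finite samples.

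The advantage of embeddings in the binary case goes back to the observation that hinge loss estimates the Bayes classifier directly [13], and to the use of $L_1$ rather than $L_2$ regression in agnostic learning [11]. Our contribution is the converse. Earlier work studies calibrated losses on particular restricted models [1, 14], and shows that hinge loss is nearly optimal for linear predictors with a margin [4]. Those results leave open whether better features could rescue the other losses. Daniely, Linial, and Shalev-Shwartz [6] do prove lower bounds against all kernels, but for a problem on which hinge loss fails too. Matching Bayes risks, which is equivalent to embedding a loss, also characterizes the surrogates that select the same quantizers as the target [7, 16]. There the scores are unrestricted given the quantizer, and no bound on model size results.

## 2 Setting

We largely follow the notation of [8]. Throughout, $c,C>0$ denote constants that may change from line to line. They depend only on the target, the surrogate, the link, and the penalty exponent $q$ defined below.

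### 2.1 Notation and Losses

Let $\mathcal Y$ be a finite label set and $\mathcal R$ a finite set of at least two reports. A *discrete loss* is a map $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$. For $p\in\Delta_{\mathcal Y}$, let $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$. The *level set* $\gamma_r=\{p:r\in\gamma(p)\}$ is a polytope. We assume that every report is uniquely optimal for some $p$.

A *convex surrogate* is a map $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ with convex coordinates, together with a link $\psi:\mathbb R^d\to\mathcal R$. Its conditional regret is
$$R_L(u,p)=\langle p,L(u)\rangle-\inf_{u'}\langle p,L(u')\rangle .$$
The feature space $\mathcal X$ is finite. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ with conditionals $p_x$, write $R_L(f;\mathcal D)=\mathbb E_xR_L(f(x),p_x)$. Target regrets $R_\ell$ are defined in the same way.

### 2.2 Calibration and Embedding

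The pair $(L,\psi)$ is *calibrated* if $\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}>0$ for every $p$. All surrogates below are convex and calibrated.

**Definition 1 (Embedding).** $L$ *embeds the target* if for each $r\in\mathcal R$ there is a point $\varphi(r)\in\mathbb R^d$ with $R_L(\varphi(r),p)=0$ for all $p\in\gamma_r$.

Calibration forces $\psi(\varphi(r))=r$, so $\varphi(r)$ is optimal exactly on $\gamma_r$. Definition 1 is therefore the property-level notion of embedding in [8]. Equivalently, $L$ embeds a discrete loss with the same optimal decisions as $\ell$.

**Definition 2 (Regular, tame).** Let $Q_r$ be the closure of $\psi^{-1}(r)$. The surrogate is *regular* if

* each $Q_r$ is convex and contains no line, and
* for a dense set of distributions $p$, called *generic*, the expected loss has a unique minimizer $u_p$.

It is also *tame* if $L$ grows at most polynomially, and each generic $p$ has constants $c_p,C_p>0$ with $R_L(u,p)\ge c_p|u-u_p|^{C_p}$ near $u_p$.

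The first condition holds for sign and threshold links, and for the argmax, top-$k$, and sorting links on scores that sum to zero. Some such condition is needed. For example, $(1-yu_1)_++(y-u_2)^2$ with link $\operatorname{sgn}(u_1)$ is not an embedding, yet it predicts exactly as hinge loss does.

### 2.3 Models

**Definition 3 (Model, size).** A *model* consists of a linear space $V\subseteq\mathbb R^{\mathcal X}$, a seminorm $\|\cdot\|$ on $V$, and a fixed exponent $q\ge1$. We require a free intercept: $1\in V$ and $\|1\|=0$. The training objective, for $f=(f_1,\dots,f_d)\in V^d$, is
$$J_{\mathcal D}(f)=R_L(f;\mathcal D)+\Omega(f),\qquad \Omega(f)=\sum_{i=1}^d\|f_i\|^q .$$
The model has *size* at most $M\ge1$ if there are a space $V_0\subseteq\mathbb R^{\mathcal X}$ of dimension at most $M$, and a map $\Phi$ into a Hilbert space with $|\Phi(x)|^2\le M$, such that
$$\{g\in V:\|g\|\le1\}\subseteq V_0+\{\langle w,\Phi(\cdot)\rangle:|w|\le1\}.$$

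A model with $M$ features, counting the intercept, has size at most $M$ under ridge, lasso, or no regularization. A kernel $K$ with ridge parameter $\lambda$ gives size at most $\max(1,\max_xK(x,x)/\lambda)$. These are the quantities that appear in standard generalization bounds.

**Definition 4 (Learns).** A model *learns* $\mathcal H\subseteq\mathcal R^{\mathcal X}$ *to accuracy* $\epsilon$ if, whenever some $h\in\mathcal H$ has $R_\ell(h;\mathcal D)=0$, every minimizer $f$ of $J_{\mathcal D}$ satisfies $R_\ell(\psi\circ f;\mathcal D)\le\epsilon$.

This definition grants the learner unlimited data and exact optimization. The intercept keeps it meaningful. Without one, the kernel $\mathbb 1\{x=x'\}$ would succeed at binary classification through tiny scores of the correct sign, although it generalizes to no unseen point.

## 3 Embeddings Need Only Small Models

We first record a linear regret bound. The proof is the vertex argument of [8, 9].

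**Lemma 1.** *If $L$ embeds the target, then $R_\ell(\psi(u),p)\le C\,R_L(u,p)$ for all $u$ and $p$.*

*Proof.* For fixed $u$, both regrets are linear in $p$ on each $\gamma_r$, so it suffices to consider the finitely many vertices of the level sets. At each vertex, target regret is bounded. By calibration, it can be positive only when surrogate regret exceeds a positive constant. ∎

*Proof of Theorem 1(1).* Use the features $\mathbb 1\{h(x)=r\}$, for $h\in\mathcal H$ and $r\in\mathcal R$, with ridge parameter $\lambda\le1$. This model has size at most $|\mathcal H|/\lambda$. If $h$ is Bayes optimal, then $\varphi\circ h$ has zero surrogate regret and penalty at most $\lambda\sum_r|\varphi(r)|^2$. Hence every $f$ within $\lambda$ of minimizing $J_{\mathcal D}$ has surrogate regret at most $C\lambda$. Apply Lemma 1 with $\lambda=c\epsilon$. ∎

The same argument without a penalty gives target regret zero. Neither regularity nor tameness was used.

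## 4 Other Surrogates Force the Model to Clip

In this section and the next, $(L,\psi)$ is regular and does not embed the target. We reduce the behavior of any successful model to two statements about scalar functions.

### 4.1 A line that leaves the link region

**Lemma 2.** *There are reports $r\ne r'$ and generic distributions $p^0,p^1,p'$ with $\gamma(p^0)=\gamma(p^1)=\{r\}$ and $\gamma(p')=\{r'\}$ such that the following holds. Writing $u^i=u_{p^i}$, there are affine functions $a,b:\mathbb R^d\to\mathbb R$ and a constant $\Lambda_0>0$ with*
$$a(u^0)=0,\quad a(u^1)=1,\quad a\ge-\Lambda_0\text{ on }Q_r,\qquad b(u^0)=0,\quad b\ge1\text{ on }Q_{r'}.$$

*Proof.* The generic $p$ with $\gamma(p)=\{r\}$ are dense in $\gamma_r$. If they share a minimizer, it is optimal throughout $\gamma_r$, because optimality of a given point is a closed condition on $p$. This cannot happen for every $r$, so we obtain $r,p^0,p^1$ with $u^0\ne u^1$.

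Both points lie in $Q_r$ by calibration, but the line through them leaves $Q_r$. After exchanging them if necessary, some point $u^0-\Lambda_0(u^1-u^0)$ with $\Lambda_0>0$ lies outside $Q_r$. Strictly separate this point from $Q_r$ and normalize to obtain $a$.

Choose any $r'\ne r$ and a generic $p'$ with $\gamma(p')=\{r'\}$. By calibration at $p^0$ and continuity of $L$, a neighborhood of $u^0$ links to $r$. Thus $u^0\notin Q_{r'}$, and strict separation gives $b$. ∎

Fix these objects, and let $\kappa>0$ be the smallest positive target regret at $p^0,p^1,p'$. For the rest of this section, let $\mathcal H\subseteq\{r,r'\}^{\mathcal X}$ contain the constant $r$. Suppose that a model learns $\mathcal H$ to accuracy $\epsilon\in(0,\kappa/16]$.

### 4.2 From average to pointwise correctness

The learning guarantee concerns an average over $x$. As in the hard-core lemma [10], we make it pointwise by letting an adversary choose the marginal.

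**Lemma 3.** *Let $h\in\mathcal H$. For each $x$, choose $p_x\in\{p^0,p^1,p'\}$ with $\gamma(p_x)=\{h(x)\}$, and write $e_f(x)=R_L(f(x),p_x)$. Let $S\ne\emptyset$ and $T$ be disjoint subsets of $\mathcal X$. Suppose $f^0\in V^d$ has $e_{f^0}=0$ on $S$ and $e_{f^0}\le W$ on $T$, where $W\ge1$. Then some $f\in V^d$ satisfies $f(x)\in Q_{h(x)}$ for all $x\in T$, and*
$$\Omega(f)+\max_Se_f+\epsilon\max_Te_f\le C\big(\Omega(f^0)+\epsilon W\big).\tag{1}$$

*Proof.* If $T$ is empty, read the last maximum as zero and take $f=f^0$. Otherwise let $\theta=2\epsilon/\kappa\le1/8$, and choose $\rho\in(0,1/4]$ with $\rho\max_{\mathcal X}e_{f^0}\le\theta$. Given probability measures $\alpha$ on $S$ and $\beta,\beta'$ on $T$, let $\mathcal D$ have conditionals $p_x$ and marginal
$$(1-2\theta-\rho)\alpha+\theta\beta+\theta\beta'+\rho\,\mathrm{Unif}(\mathcal X).$$
Then $h$ is Bayes optimal, and $J_{\mathcal D}(f^0)\le\Omega(f^0)+3\theta W$.

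A convex function with a unique minimizer has bounded sublevel sets. Because of the uniform term in the marginal, the minimizers of $J_{\mathcal D}$ therefore exist and lie in one compact convex set, for all $\alpha,\beta,\beta'$. Consider the game in which

* $f$ minimizes $J_{\mathcal D}$,
* $\alpha$ maximizes $\mathbb E_\alpha e_f$, and $\beta$ maximizes $\mathbb E_\beta e_f$, and
* $\beta'$ maximizes $\mathbb E_{\beta'}\operatorname{dist}(f(x),Q_{h(x)})$.

Each best-response correspondence has nonempty convex values and a closed graph. Kakutani's fixed point theorem gives an equilibrium.

If $f(x)\notin Q_{h(x)}$ for some $x\in T$, then $\psi\circ f$ is wrong on the whole support of $\beta'$. Its target regret is then at least $\theta\kappa>\epsilon$, a contradiction. Finally,
$$\tfrac12\max_Se_f+\theta\max_Te_f+\Omega(f)\le J_{\mathcal D}(f)\le J_{\mathcal D}(f^0),$$
which gives (1). ∎

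### 4.3 Two scalar consequences

The model must represent each hypothesis cheaply. It must also be able to raise a very negative value of a cheap function, while roughly preserving the values $0$ and $1$. Define
$$W(\Lambda)=1+R_L\big(u^0-\Lambda(u^1-u^0),\,p^0\big).$$

**Lemma 4 (Clipping).** *There are constants $c_1>0$ and $C_1,C_2\ge1$, and a function $\eta$ with $\eta(\epsilon)\to0$ as $\epsilon\to0$, independent of $\mathcal X$, $\mathcal H$, $V$, and the seminorm, such that the following hold.*

*(a) For each $h\in\mathcal H$, some $g_h\in V$ with $\|g_h\|\le C\epsilon^{1/q}$ satisfies*
$$|g_h|\le\eta(\epsilon)\text{ on }\{h=r\},\qquad 1\le g_h\le C_1\text{ on }\{h=r'\}.$$
*If $L$ is tame, then $\eta(\epsilon)\le C\epsilon^c$.*

*(b) Suppose $g\in V$ equals $1$ on $S_1\neq\emptyset$, equals $0$ on $S_0$, and equals $-\Lambda<0$ on $T$. If $\|g\|^q+\epsilon W(\Lambda)\le c_1$, then some $g'\in V$ satisfies*
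$$g'\ge\tfrac34\text{ on }S_1,\qquad g'\le\tfrac14\text{ on }S_0,\qquad g'\ge-\Lambda_0\text{ on }T,$$
*and $\|g'\|^q\le C_2(\|g\|^q+\epsilon W(\Lambda))$.*

*Proof.* Since the intercept is free, $\|a\circ f\|^q$ and $\|b\circ f\|^q$ are at most $C\,\Omega(f)$. At a generic $p$, the sets $\{u:R_L(u,p)\le\delta\}$ are bounded and shrink to $u_p$ as $\delta\to0$. They do so at a polynomial rate if $L$ is tame.

(a) If $h\equiv r'$, take $g_h=1$. Otherwise apply Lemma 3 with $f^0\equiv u^0$, using $p^0$ on $S=\{h=r\}$ and $p'$ on $T=\{h=r'\}$. The right side of (1) is $C\epsilon$. Thus $\Omega(f)\le C\epsilon$, the values of $f$ on $S$ are close to $u^0$, and its values on $T$ lie in a fixed bounded subset of $Q_{r'}$. Take $g_h=b\circ f$.

(b) Apply Lemma 3 with $h\equiv r$, $S=S_0\cup S_1$, and $f^0=u^0+g\,(u^1-u^0)$, using $p^1$ on $S_1$ and $p^0$ elsewhere. We have $\Omega(f^0)\le C\|g\|^q$. For small enough $c_1$, inequality (1) gives $|a\circ f-i|\le1/4$ on $S_i$. On $T$, the values of $f$ lie in $Q_r$. Take $g'=a\circ f$. ∎

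## 5 Exponential Lower Bounds

### 5.1 Unregularized models

Here the seminorm is zero. We show that Lemma 4 is incompatible with any linear dependency among the points of $\mathcal X$. Part (b) excludes dependencies spread over many points, and part (a) excludes those concentrated on a few.

*Proof of Theorem 2.* Let $\beta=1/(8(1+\Lambda_0+C_1))$ and $m_0=\lceil2/\beta\rceil$. Choose $\epsilon_0\le\kappa/16$ so that $\eta(\epsilon_0)\le1/4$ and $\epsilon_0W(\Lambda)\le c_1$ for all $\Lambda\in[0,1/\beta]$.

Take $|\mathcal X|=\lceil2^{cN}\rceil$. Let $\mathcal H$ consist of the constant $r$ and $N-1$ uniformly random maps into $\{r,r'\}$. The probability that $\mathcal H$ misses some pattern on some $m_0$ points is at most $(2|\mathcal X|)^{m_0}(1-2^{-m_0})^{N-1}$. For small $c$ and large $N$ this is less than one, so we may fix a class that misses no such pattern. By § 3, an embedding learns it exactly with the intercept and $N-1$ indicator features.

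Suppose $V\ne\mathbb R^{\mathcal X}$ learns $\mathcal H$ to accuracy $\epsilon_0$. Choose a nonzero $\nu\perp V$ with minimal support $Z$. By minimality, every vector supported on $Z$ and orthogonal to $V$ is a multiple of $\nu$. Hence every function on $Z$ orthogonal to $\nu$ extends to an element of $V$. As $1\in V$, we may scale $\nu$ so that its positive and negative parts each have weight one. Call $x\in Z$ *light* if $|\nu_x|\le\beta$, and *heavy* otherwise.

First suppose that the light points of one sign, say positive, have total weight at least $\beta$. Choose a subset $T$ of them with weight $t\in[\beta,2\beta]$. Let $S_1$ contain the other positive points and $S_0$ the negative points. The function with values $1,0,-(1-t)/t$ on $S_1,S_0,T$ is orthogonal to $\nu$, so it extends to some $g\in V$. Lemma 4(b) gives $g'\in V$ with
$$\langle\nu,g'\rangle\ge\tfrac34(1-t)-\tfrac14-t\Lambda_0>0,$$
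a contradiction.

Otherwise, the light points of each sign have weight less than $\beta$. There are at most $m_0$ heavy points, so some $h\in\mathcal H$ equals $r'$ on the positive ones and $r$ on the negative ones. Lemma 4(a) gives
$$\langle\nu,g_h\rangle\ge(1-\beta)-\tfrac\beta4-\tfrac14-\beta C_1>0,$$
again a contradiction. ∎

### 5.2 Regularized models

A kernel model may have no linear dependencies, so we now track norms. Let $\mathcal X=\{-1,1\}^N$. Let $\mathcal H$ consist of the constant $r$ and the $2N$ nonconstant maps into $\{r,r'\}$ that depend on a single coordinate.

Say that $g$ *isolates* $A\subseteq\mathcal X$ *with margin* $t$ if
$$g\ge t\text{ on }A,\qquad -1\le g\le0\text{ off }A.$$
Summing $k$ of the functions $g_h$ isolates a subcube of codimension $k$ with margin of order $1/k$. We use clipping to raise this margin to a constant. The key point is that a small relative gain in margin costs only a proportional relative gain in norm, so the total cost is polynomial.

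**Lemma 5.** *Suppose $L$ is tame, and let $t_0=1/(4(1+\Lambda_0))$. There is a constant $C_3$ such that the following holds for all large $k\le N$. If a model learns $\mathcal H$ to accuracy $\epsilon=k^{-C_3}$, then every subcube $A$ of codimension $k$ is isolated with margin $t_0$ by some $g\in V$ with $\|g\|\le1$.*

*Proof.* Set $C_4=(2C_2)^{1/q}$ and $t_1=1/(4C_1k)$. For $t\in[t_1,t_0]$, define
$$B(t)=\epsilon^{1/(2q)}(t/t_1)^{5C_4}.$$
By tameness, we may take $C_3$ large enough that $\eta(\epsilon)\le1/(4k)$, that $\|g_h\|\le B(t_1)$ for all $h$, and that
$$B(t)\le1,\qquad \epsilon W(1/t)\le(B(t)/t)^q\le c_1/2\qquad\text{for all }t\in[t_1,t_0].\tag{2}$$
Call $t\in[t_1,t_0]$ *attainable* if some $g\in V$ with $\|g\|\le B(t)$ isolates $A$ with margin $t$.

Write $A=\{h_1=\dots=h_k=r\}$ with $h_i\in\mathcal H$. The sum $\sum_ig_{h_i}$ is at most $1/4$ on $A$, and lies in $[3/4,C_1k]$ off $A$. The function $(\frac12-\sum_ig_{h_i})/(C_1k)$ therefore shows that $t_1$ is attainable.

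The attainable values form a closed set. Indeed, the pairs $(g,t)$ satisfying the isolation constraints form a polyhedron. Its image after factoring out the null space of the seminorm is again a polyhedron, and balls in the quotient are compact.

Let $t$ be the largest attainable value, with witness $g$, and suppose $t<t_0$. Consider the points with tight constraints,
$$S_1=\{x\in A:g(x)=t\},\quad S_0=\{x\notin A:g(x)=0\},\quad T=\{x\notin A:g(x)=-1\}.$$
By maximality, $S_1\ne\emptyset$. By (2), Lemma 4(b) applies to $g/t$ with $\Lambda=1/t$, and gives $g'$ with $\|g'\|\le C_4B(t)/t$. The function $e=t(g'-\frac14)$ then satisfies
$$e\ge t/2\text{ on }S_1,\qquad e\le0\text{ on }S_0,\qquad e\ge-\tfrac14\text{ on }T,\qquad \|e\|\le C_4B(t).$$

For small $\xi>0$, let $g_\xi=(g+\xi e)/(1+\xi/4)$. There are finitely many constraints, and those not listed above have slack. Hence $g_\xi$ isolates $A$ with margin $t(1+\xi/5)$. Moreover,
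$$\|g_\xi\|\le(1+C_4\xi)B(t)\le(1+\xi/5)^{5C_4}B(t)=B\big(t(1+\xi/5)\big).$$
This contradicts maximality, so $t_0$ is attainable. ∎

No small model can isolate every subcube with constant margin.

**Lemma 6.** *Fix $t_0\in(0,1]$, let $k$ be large, and let $N\ge k\lceil300k/t_0\rceil$. If every subcube of codimension $k$ is isolated with margin $t_0$ by a function of seminorm at most one, then the model has size at least $\exp(c\sqrt k)$, where $c>0$ depends only on $t_0$.*

The proof, in § A, adapts the pattern matrix method [18] to functions that have no upper bound on the subcube. Daniely et al. [6] use a related reduction from arbitrary kernels to low-degree polynomials.

*Proof of Theorem 1(2).* Apply Lemmas 5 and 6 with $k=\lfloor c\sqrt N\rfloor$ for a sufficiently small $c$. ∎

## 6 Application to Specific Surrogates

### 6.1 Differentiable surrogates

No differentiable surrogate embeds its target. If $\varphi(r)$ were optimal on the full-dimensional set $\gamma_r$, every coordinate of $L$ would have zero gradient there. It would then be optimal for all $p$, contradicting calibration.

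Every regular, tame, differentiable surrogate thus falls under Theorem 1(2). One example is softmax cross-entropy on scores that sum to zero, used for multiclass or top-$k$ classification. By contrast, the top-$k$ embedding of [19], like every embedding constructed in [8], needs only models of size $O(|\mathcal H|/\epsilon)$.

### 6.2 Margin losses

Consider binary classification with $L(u)_y=\omega(yu)$ and the sign link. Checking optimality at $\Pr[Y=1]\in\{1/2,1\}$ shows that $L$ embeds the target exactly when, for some $u^*>0$, the function $\omega$ is affine on $[-u^*,u^*]$ and minimized at $u^*$. Hinge loss and absolute loss qualify. Logistic loss and the Huber-smoothed hinge do not. Exponential loss is not tame, but Theorem 2 covers it.

Being polyhedral is not enough. The loss $\omega(u)=(1-u)_++(2-u)_+$ is calibrated and polyhedral, so it has a linear regret bound [9]. Its optimal prediction is $1$ for $\Pr[Y=1]\in(1/2,2/3)$ and $2$ for $\Pr[Y=1]\in(2/3,1)$. Both of our lower bounds apply to it.

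### 6.3 Tuning and finite samples

Theorems 1 and 2 fix the model before the distribution, and exhibit an exact minimizer that fails. For the usual smooth binary losses and ridge penalties, we can defeat all approximate minimizers and all regularization parameters at once, except exponentially small ones. The proof is in § B.

**Theorem 3.** *Let $\omega\ge0$ be convex with Lipschitz derivative, strongly convex near $0$, and such that $\omega'(0)<0$. Let $N$ be large. For every kernel on $\{-1,1\}^N$ with $K(x,x)\le1$, there is a distribution $\mathcal D$ with Bayes classifier $\pm x_j$ for which the following holds. For every $\lambda\ge\exp(-N^{1/30})$, every $f$ within $N^{-2}$ of minimizing*
$$J_\lambda(f)=R_L(f;\mathcal D)+\lambda\|f\|^2$$
*has excess classification error greater than $N^{-2}$. Here $\|f\|$ is the kernel norm modulo constants.*

**Corollary 1.** *Let $\omega$ be the logistic loss, and draw $m$ samples from this distribution, where $CN^4\le m\le\exp(N^{1/30})$. With probability at least $0.99$, kernel logistic regression has excess error greater than $N^{-2}$ simultaneously for all $\lambda\ge CN^4/m$.*

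*Proof.* Let $\lambda_0=CN^4/m\le1$. In the construction of § B, both labels have probability bounded below. With high probability, so do their empirical frequencies. Comparison with $f=0$ then shows that, for all $\lambda\ge\lambda_0$, the empirical and population minimizers have norm and intercept $O(\lambda_0^{-1/2})$. On this class, the Rademacher bound for Lipschitz losses [3] gives uniform deviation $O((\lambda_0m)^{-1/2})$. For large $C$ this is at most $N^{-2}/2$, so Theorem 3 applies to every empirical minimizer. ∎

The same uniform bound shows that hinge loss, with the kernel $\langle x,x'\rangle/N$ and $\lambda=cN^{-3}$, reaches this accuracy with $O(N^7)$ samples. We have not optimized any of these exponents.

## 7 Conclusion

Embeddings were introduced as a way to construct consistent surrogates. Among regular, tame convex surrogates, they are also the only ones for which a small class of decision rules always admits a small model. Several questions remain.

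**Sample complexity.** Theorems 1 and 2 bound model size. We obtain a finite-sample statement only for logistic loss, and it excludes very small $\lambda$, including the interpolating regime. Extending Theorem 3 to all regular surrogates that are not embeddings is also open.

**Constant accuracy.** Theorem 2 holds at a fixed accuracy, whereas Theorem 1 needs inverse polynomial accuracy. We do not know whether regularization accounts for a real difference.

**Spare dimensions.** When link regions contain lines, a surrogate can contain an embedding as a factor, as in § 2.2. A full characterization in that case would need to identify the right notion of a factor.

## A Proving Lemma 6

Both appendices use the following inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [17].

**Fact 1.** *Let $P$ be a real polynomial with $b_1\le P(i)\le b_2$ for $i=0,\dots,k$. If $|P'|\ge s>0$ somewhere on $[0,k]$, then $\deg P\ge\sqrt{sk/(s+b_2-b_1)}$.*

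*Proof of Lemma 6.* Let $n=\lceil300k/t_0\rceil$, and arrange $kn$ coordinates in $k$ rows of length $n$. A *pattern* $\sigma$ chooses a coordinate $j_i$ and a sign $s_i$ in each row. It defines the subcube $A_\sigma=\{x:s_ix_{j_i}=1\text{ for all }i\}$. Let $g_\sigma$ be its isolating function.

Suppose the model has size at most $M$. We may assume $M\le2^{k-1}$. Write $g_\sigma=v_\sigma+\langle w_\sigma,\Phi\rangle$ as in Definition 3.

*Bounding the coefficients.* Choose points $z_1,\dots,z_{\dim V_0}$ that maximize the absolute determinant of the evaluation matrix of a basis of $V_0$. By Cramer's rule, there are functions $e_j$ with $|e_j|\le1$ such that $v=\sum_jv(z_j)e_j$ for all $v\in V_0$.

Call $\sigma$ *good* if $A_\sigma$ contains no $z_j$. A uniform pattern is good with probability at least $1-M2^{-k}\ge1/2$. For good $\sigma$, we have $|v_\sigma(z_j)|\le1+\sqrt M$. Appending the $e_j$ to $\Phi$ therefore gives
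$$g_\sigma=\langle w'_\sigma,\Phi'\rangle,\qquad|\Phi'(x)|^2\le2M,\qquad|w'_\sigma|^2\le5M^2 .$$

*Averaging over patterns.* With $x$ uniform and $\sigma$ a uniform good pattern, define, for $y\in\{-1,1\}^k$,
$$G(y)=\mathbb E_\sigma\,\mathbb E\big[g_\sigma(x)\mid s_ix_{j_i}=y_i\text{ for all }i\big].$$
Then $G(1,\dots,1)\ge t_0$, and $G\in[-1,0]$ elsewhere. For $I\subseteq[k]$, its Fourier coefficient is
$$\hat G(I)=\mathbb E_\sigma\Big[\prod_{i\in I}s_i\cdot\big\langle w'_\sigma,\hat\Phi'(\{j_i:i\in I\})\big\rangle\Big].$$
Each value of the set $\{j_i:i\in I\}$ has probability at most $2n^{-|I|}$. Cauchy–Schwarz and Parseval give $|\hat G(I)|\le5M^{3/2}n^{-|I|/2}$.

Let $D=\sqrt{t_0k}/3$. For $j\ge D$, our choice of $n$ gives $\binom kjn^{-j/2}\le(\mathrm ek/(D\sqrt n))^j\le2^{-j}$. Deleting the terms of degree at least $D$ thus changes $G$ pointwise by at most $10M^{3/2}2^{-D}$.

*Comparing degrees.* Suppose this quantity is at most $t_0/3$. Average the truncated polynomial over inputs with exactly $i$ negative coordinates. This gives a univariate polynomial $P$ of degree less than $D$, with $P(0)\ge2t_0/3$ and $P(i)\in[-2,t_0/3]$ for $i=1,\dots,k$. Since $P(0)-P(1)\ge P(0)/2$, Fact 1 gives
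$$(\deg P)^2\ge\frac{kP(0)}{3P(0)+4}\ge\frac{kt_0}9=D^2,$$
a contradiction. Hence $M^{3/2}>t_02^D/30$. ∎

## B Proving Theorem 3

Let $\epsilon=N^{-2}$, $\tau=1/N$, and $k=\lfloor(N-1)^{1/13}\rfloor$. Let $V$ be the space of functions $\text{constant}+\langle w,\Phi\rangle$, where $\Phi$ is a feature map of $K$.

### B.1 Clipping for approximate minimizers

Rescaling the argument of $\omega$ changes $\lambda$ by a constant factor. We may therefore assume that $\omega$ is strongly convex with negative derivative on $[-2,2]$.

Each $u\in[-1,1]$ is then the optimal prediction for the label distribution
$$\Pr[Y=1]=\frac{\omega'(-u)}{\omega'(u)+\omega'(-u)}.$$
Under this distribution, predicting $-\operatorname{sgn}u$ has target regret at least $c|u|$. Let $\rho_u$ be the derivative of its expected surrogate loss, and put $H(t)=\min(|t|,t^2)$. The function $\rho_u$ is nondecreasing, is $C$-Lipschitz, and vanishes at $u$. Together with local strong convexity, this gives
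$$\rho_u(v)(v-u)\ge cH(v-u),\qquad \rho_u(v)(v-u)\ge c\rho_u(v)^2 .\tag{3}$$

We specify $\mathcal D$ by a classifier $h$ and a random pair $(x,z)$ with $-k\le h(x)z\le1$. Set
$$u=h(x)\max\big(h(x)z,\tau\big),$$
and draw the label from the distribution above. Then $h$ is Bayes optimal. Call $\lambda$ *successful* if some $f$ within $\epsilon$ of minimizing $J_\lambda$ has target regret at most $\epsilon$.

**Lemma 7.** *If $\lambda$ is successful, then for every $g\in V$ with $\|g\|_\infty\le2k$ there is $f'\in V$ with*
$$\mathbb E\,H(f'(x)-u)+\lambda\|f'\|^2\le C\big(\mathbb E(g(x)-z)^2+\lambda\|g\|^2+k^2\tau\big).$$

*Proof.* Let $f$ witness success, and let $\mathcal E$ be the event that its prediction differs from $h(x)$. Then $\Pr[\mathcal E]\le C\epsilon/\tau=C\tau$. Put $\xi=\tau/(2k)$, $f'=(1-\xi)f+\xi g$, and $\rho=\rho_u(f'(x))$.

We have $J_\lambda(f)-J_\lambda(f')\le\epsilon$ and $f-f'=\frac{\xi}{1-\xi}(f'-g)$. By convexity, the derivative of $J_\lambda$ at $f'$ in the direction $f'-g$ is at most $\epsilon/\xi$. Since $2\langle f',f'-g\rangle\ge\|f'\|^2-\|g\|^2$,
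$$\mathbb E[\rho\,(f'-g)]+\lambda\|f'\|^2\le\lambda\|g\|^2+2k\tau.\tag{4}$$

Write $f'-g=(f'-u)+(u-z)+(z-g)$. If $u\ne z$, then $u=h\tau$ and $0\le h(u-z)\le k+1$. Off $\mathcal E$, we also have $hf'\ge-\tau$, so in that case $h\rho\ge-C\tau$. Hence $\rho\,(u-z)\ge-Ck\tau$ off $\mathcal E$. For the remaining terms, Young's inequality and the second part of (3) give
$$\rho\,\big((z-g)+\mathbb 1_{\mathcal E}(u-z)\big)\ge-\tfrac12\rho\,(f'-u)-C\big((z-g)^2+k^2\mathbb 1_{\mathcal E}\big).$$
Substitute into (4) and use the first part of (3). ∎

### B.2 The hard distribution

The distribution has two parts. Success on the first forces every coordinate function to be cheap. The second then forces a function of high degree to be cheap. Set $\beta=k^{-7}$, $\zeta=k^{-2}$, and $l=k^{10}$.

*First part.* Among the classifiers $\pm x_j$, choose $h$ to maximize
$$\inf\{\|g\|^2: g\in V,\ \|g-\mathbb 1\{h=1\}\|_\infty\le\zeta\},$$
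and call the maximum $E\in(0,\infty]$. Separate the convex set $\{g\in V:\|g\|^2<E\}$ from this sup-norm ball by a functional of $\ell_1$ norm one. The absolute values of its coefficients form a probability measure $\mu$ such that
$$\|g\|^2<E\implies\mathbb E_\mu|g-\mathbb 1\{h=1\}|\ge\zeta.\tag{5}$$

*Second part.* Arrange $k^{13}$ of the other coordinates in $k$ rows, each consisting of $k^2$ groups of length $l$. A pattern $\sigma$ now selects one group in each row, and a sign $s_j$ for each coordinate of the selected groups. For $I\subseteq[k]$, let $\mu_I$ be uniform on the points with $h(x)=1$ and with $x_j=s_j$ throughout the selected groups of the rows in $I$.

With probability $1-\beta$, draw $x\sim\mu$ and set $z=1$. Otherwise, draw $t$ uniformly from $\{0,\dots,k\}$, draw a uniform set $I$ of size $t$, draw $x\sim\mu_I$, and set $z=1-t/2$.

*Proof of Theorem 3.* We proceed in three steps.

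*Success implies $\lambda E\le1$.* For any $\sigma$ and any successful $\lambda$, apply Lemma 7 with $g=1$. The right side is at most $C\beta k^2$. Since $|t|\le\sqrt{H(t)}+H(t)$,
$$\mathbb E_\mu|f'-\mathbb 1\{h=1\}|\le Ck\sqrt\beta+\tau<\zeta .$$
By (5), $\lambda E\le\lambda\|f'\|^2\le1$. This proves the theorem when $E=\infty$, so assume $E<\infty$.

*Choosing the pattern.* By the definition of $E$, each coordinate has an approximation $G_j\in V$ with $\|G_j-x_j\|_\infty\le2\zeta$ and $\|G_j\|^2\le8E$. Let
$$g=1-\frac1{2l}\sum_{j\text{ selected}}s_jG_j ,$$
so that $\|g\|_\infty\le2k$. For uniform $\sigma$, independence of the signs gives
$$\mathbb E_\sigma\|g\|^2\le2kE/l,\qquad\mathbb E_\sigma\mathbb E_\mu(g-1)^2\le k/l.\tag{6}$$
Under $\mu_I$, the selected coordinates in rows outside $I$ are uniform. Hence, for every $\sigma$,
$$\mathbb E_{\mu_I}(g-1+|I|/2)^2\le2k^2\zeta^2+k/l.\tag{7}$$

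Now work on the half-cube $\{h=1\}$ with its uniform measure. Let $\chi_i=\prod_j(1+s_jx_j)-1$, where $j$ ranges over the selected group of row $i$. The density of $\mu_I$ is $\prod_{i\in I}(1+\chi_i)$. For $U\subseteq[k]$, put $\Phi_U=\mathbb E[\Phi\prod_{i\in U}\chi_i]$.

The vector $\Phi_U$ is a signed sum of Fourier coefficients of $\Phi$. The sum ranges over the sets that lie in the selected groups of the rows in $U$ and meet each of those groups. The signs of distinct sets are uncorrelated, and a given set occurs with probability at most $k^{-2|U|}$. By Parseval, $\mathbb E_\sigma|\Phi_U|^2\le k^{-2|U|}$. With $D=\lfloor\sqrt k/4\rfloor$, this gives
$$\mathbb E_\sigma\sum_{|U|>D}|\Phi_U|\le\sum_{j>D}\frac1{j!}\le2^{1-D}.\tag{8}$$
By Markov's inequality, we can fix $\sigma$ for which all three quantities in (6) and (8) are at most four times their bounds. This fixes $\mathcal D$ independently of $\lambda$.

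*No admissible $\lambda$ succeeds.* Suppose some $\lambda\ge c\exp(-N^{1/30})$ is successful, and apply Lemma 7 to $g$. By (6), (7), and $\lambda E\le1$, the right side is $O(\beta k^{-2})$. Thus $f'=\text{constant}+\langle w,\Phi\rangle$ with $|w|\le\lambda^{-1/2}=o(2^D)$.

Each value of $t$ in the second part has probability $\beta/(k+1)$. Therefore, uniformly in $t$,
$$\mathbb E[f'(x)\mid t]=\max(1-t/2,\,0)+o(1).$$
Expanding the density of $\mu_I$ gives a second expression,
$$\mathbb E[f'(x)\mid t]=\text{constant}+\sum_{U\subseteq[k]}\langle w,\Phi_U\rangle\binom t{|U|}\Big/\binom k{|U|}.$$
By (8), the terms with $|U|>D$ contribute $o(1)$. The other terms form a polynomial of degree at most $D$ that approximates $\max(1-t/2,0)$ to within $o(1)$ on $\{0,\dots,k\}$. By Fact 1, such a polynomial has degree at least $(1-o(1))\sqrt{k/3}>D$, a contradiction. ∎
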